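# A Second Logarithmic Penalty for Variable-Length Feedback Codes with Non-Equiprobable Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variable-length feedback (VLF) codes over a discrete memoryless channel with capacity $C>0$ and finite maximal Kullback–Leibler divergence $C_1$ between conditional output distributions. For equiprobable messages and error probability $\epsilon$, Yavas (2026) establishes a logarithmic penalty that is paid on the fraction $1-\epsilon$ of transmissions that succeed. The other transmissions can be abandoned at no cost. We prove that this result does not extend to general message distributions, because the decision to abandon must itself be confirmed. For almost-lossless transmission of $k$ letters of a finite-alphabet memoryless source with positive varentropy and fixed $\epsilon\in(0,1)$, the minimum expected decoding time has third-order term $(1-\frac\epsilon2)\frac{\log k}{C_1}$ and a bounded remainder. The expansion of Kostina, Polyanskiy, and Verdú (2017) leaves this term as $O(\log k)$. Our result follows from a non-asymptotic formula for arbitrary distributions on finite message sets. The formula is always accurate to within a channel-dependent constant if and only if no conditional output distribution is at divergence $C_1$ from two distinct others. For the remaining channels, we determine the worst-case order of the correction. Finally, third-order-optimal codes for the above sources must spend $\frac{\log k}{2C_1}+o(\log k)$ channel uses on average on an erroneous transmission.

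## I. Introduction

In variable-length feedback (VLF) coding, the encoder sees the past channel outputs, the decoder chooses when to stop, and the figure of merit is the expected decoding time. Consider a discrete memoryless channel (DMC) with capacity $C>0$, and suppose that the largest Kullback–Leibler (KL) divergence $C_1$ between its conditional output distributions is finite. Burnashev [2] shows that these two numbers determine the optimal error exponent. The scheme of Yamamoto and Itoh [3] and the converse of Berlin *et al.* [4] explain their roles: a message is communicated at rate $C$ and then confirmed at rate $C_1$.

Let $N^*$ denote the minimum expected decoding time for $M$ equiprobable messages and a fixed error probability $\epsilon\in(0,1)$. Polyanskiy *et al.* [5] show that $CN^*=(1-\epsilon)\log M+O(\log\log M)$. Yavas and Tan [6] sharpen the achievability bound, and Yavas [1] proves the matching converse. Written in terms of decoding time, the result is

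$$CN^*=(1-\epsilon)\Big(\log M+\frac{C}{C_1}\log\log M\Big)+o(\log\log M).\tag{1}$$

The factor $1-\epsilon$ multiplies both terms because the decoder can stop at time zero with probability close to $\epsilon$. By [1, Th. 2], every first-order-optimal code has an early-stopping branch of mean duration $o(\log M)$. Achievability bounds with a bounded remainder come from posterior-based schemes for classes of binary-input channels; see [7], [8], and the discussion in [1, Sec. I].

When the messages are not equiprobable, it is better to abandon the least likely ones. Koga and Yamamoto [9] and Kostina *et al.* [10] analyze this strategy in data compression. In [11], Kostina *et al.* study memoryless sources sent over a DMC with feedback. For almost-lossless transmission of $k$ letters with entropy $H$ and varentropy $V$, their expansion takes the form

$$CN^*=(1-\epsilon)kH-\sqrt{\frac{kV}{2\pi}}\,e^{-Q^{-1}(\epsilon)^2/2}+O(\log k),\tag{2}$$

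where $Q$ is the Gaussian tail function. Truong and Tan [12] find the error exponent of variable-length source–channel coding with feedback.

These results do not determine the logarithmic term in (2). A direct extension of (1) would give it the coefficient $(1-\epsilon)\frac{C}{C_1}$.

### A. Main Contributions

We prove a stronger converse, which rules out this extension. For every DMC with $C>0$ and $C_1<\infty$, every finite-alphabet memoryless source with $V>0$, and every fixed $\epsilon\in(0,1)$,

$$CN^*=(1-\epsilon)kH-\sqrt{\frac{kV}{2\pi}}\,e^{-Q^{-1}(\epsilon)^2/2}+\Big(1-\frac\epsilon2\Big)\frac{C}{C_1}\log k+O(1).\tag{3}$$

The additional $\frac\epsilon2$ has an informal explanation. Only the encoder knows whether the source sequence is unlikely, so it must request the early stop through the noisy channel. Abandoning a likely sequence by mistake uses error probability that could have been spent on a sequence whose description is longer by order $\sqrt k$. The request must therefore be confirmed to odds of order $\sqrt k$, which takes $\frac{\log k}{2C_1}$ channel uses.

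Equation (3) is a consequence of a non-asymptotic formula for every distribution on a finite message set (Theorem 1). Two further results show that the second confirmation occurs in every near-optimal code (Theorem 2) and identify the channels on which the formula has a uniformly bounded remainder (Theorem 3).

The converse must show that the costs of delivering a message and of abandoning it add up, even though a code may choose between the two after observing the noise. We represent each activity by a supermartingale. Communication and confirmation cannot both be efficient in the same channel use, and this bounds the expected maximum of the supermartingales. The same maximal inequality shows that late errors are expensive, a fact obtained in [1] through Rényi entropy. We take the idea of splitting time at a posterior threshold from [4].

The achievability proof builds on the log-odds drift analysis of [2], [7], [8] and merges unlikely messages as in [10], [11]. It gives the merged message its own threshold, which is a form of unequal error protection [13].

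### B. Paper Organization

Sections II and III contain the notation and the model, and Section IV states the results. Section V develops the tools for the converse, and Sections VI–VIII prove the three theorems. Section IX concludes. The achievability bound and the asymptotic evaluations are in the appendices.

## II. Notation and Definitions

Logarithms are natural. We write $[M]=\{1,\dots,M\}$, $u^+=\max\{u,0\}$, and $s\wedge t=\min\{s,t\}$. The *drift* of an adapted process is the conditional mean of its next increment. We use Ville's inequality: a non-negative martingale started at one ever reaches $z>1$ with probability at most $1/z$.

The DMC has finite alphabets, and $P_x$ is the output distribution under input $x$. Throughout,

$$C>0,\qquad C_1\triangleq\max_{x,x'}D(P_x\|P_{x'})<\infty.$$

After unused outputs are deleted, all transition probabilities are positive. Set

$$\beta\triangleq\frac{C}{C_1},\qquad B\triangleq\max_{x,x',y}\log\frac{P_x(y)}{P_{x'}(y)},\qquad g(u)\triangleq\min\{u,\beta u\}.$$

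We have $C<C_1\le B$, so $g$ is increasing and 1-Lipschitz.

Let $P_X^*$ achieve capacity, let $P_Y^*$ be its output distribution, and let $\mathcal P$ be the convex hull of the distributions $P_x$. For every input $x$, output $y$, and $P,P'\in\mathcal P$,

$$D(P_x\|P_Y^*)\le C,\qquad D(P_x\|P)\le C_1,\qquad \Big|\log\frac{P(y)}{P'(y)}\Big|\le B.\tag{4}$$

The first inequality is [14, Th. 4.5.1], and the others follow from convexity. The symbols $K<\infty$ and $\kappa>0$ denote constants that depend only on the channel and may change between occurrences.

**Definition 1.** The channel is *tie-free* if $D(P_x\|P_{x'})=D(P_x\|P_{x''})=C_1$ implies $P_{x'}=P_{x''}$.

Binary-input channels are tie-free, as are channels in which a unique ordered pair attains $C_1$. The ternary symmetric channel is not.

## III. Problem Formulation

The message $W$ has distribution $\pi$ on $[M]$, where $M\ge2$ and $\pi_1\ge\dots\ge\pi_M>0$. The self-information of message $m$ is $\imath(m)\triangleq\log\frac1{\pi_m}$.

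**Definition 2.** A VLF code consists of:

1. common randomness $U$, independent of $W$;
2. encoders that produce the inputs $X_t=\mathsf f_t(U,W,Y^{t-1})$ for all $t\ge1$;
3. a stopping time $\tau\ge0$ of the filtration $\mathcal F_t\triangleq\sigma(U,Y^t)$, with $\mathbb E[\tau]<\infty$;
4. an $\mathcal F_\tau$-measurable estimate $\widehat W\in[M]$.

The error event is $\mathcal E\triangleq\{\widehat W\ne W\}$, and $P_{\rm e}\triangleq\mathbb P[\mathcal E]$. Let $N^*(\pi,\epsilon)$ be the infimum of $\mathbb E[\tau]$ over codes with $P_{\rm e}\le\epsilon$. By Carathéodory's theorem, restricting $U$ to three values as in [1], [5] does not change $N^*$. Guessing message 1 at time zero has error probability $1-\pi_1$, so we consider $0<\epsilon\le1-\pi_1$.

The mean of the $\epsilon$-cutoff self-information [10] can be written as

$$H_\epsilon(\pi)\triangleq\max_{\mu\ge0}\big\{\mathbb E[\min\{\imath(W),\mu\}]-\epsilon\mu\big\}.\tag{5}$$

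The maximum is attained at the smallest $\eta$ with $\mathbb P[\imath(W)>\eta]\le\epsilon$. For a cutoff $\mu\ge0$, define

$$G(\mu)\triangleq\sum_{m=2}^M\pi_m\,(\mu-\imath(m))^+,\tag{6}$$

$$F(\mu)\triangleq\mathbb E[\min\{\imath(W),\mu\}]-\epsilon\mu+\frac C{C_1}\Big[(1-\epsilon-\pi_1)\log(1+\mu)+(\epsilon+\pi_1)\log(1+G(\mu))\Big].\tag{7}$$

The quantity $G(\mu)$ measures what is lost if the messages below the cutoff are abandoned. The two logarithms in (7) are the costs of confirming a delivered message and of confirming an early stop. Message 1 is counted with the early stops because it is the default guess.

## IV. Main Results

### A. A Tight Converse Bound for Arbitrary Message Distributions

**Theorem 1.** *For every DMC with $C>0$ and $C_1<\infty$, there is a constant $K$ such that, for every $M\ge2$, every $\pi$, and every $\epsilon\in(0,1-\pi_1]$,*

$$CN^*(\pi,\epsilon)\le\sup_{\mu\ge0}F(\mu)+K,\tag{8}$$

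$$CN^*(\pi,\epsilon)\ge F(\mu)-K\sqrt{1+\epsilon\log(1+G(\mu))}\qquad\text{for all }\mu\ge0.\tag{9}$$

*The square root in (9) can be replaced by $1$ if the channel is tie-free or if $\pi_2\le(1+\mu)^{-3B/C_1}$. In particular, every tie-free channel satisfies*

$$\Big|CN^*(\pi,\epsilon)-\sup_{\mu\ge0}F(\mu)\Big|\le K.\tag{10}$$

*Proof:* The converse is in Section VI, and the achievability bound is in Appendix A. ∎

The following specializations do not require the channel to be tie-free.

**Corollary 1.** *Consider a DMC with $C>0$ and $C_1<\infty$, and fix $\bar\epsilon\in(0,1)$.*

1. *Let $W$ consist of $k$ letters of a finite-alphabet memoryless source with entropy $H$ and varentropy $V>0$. As $k\to\infty$, uniformly over $\epsilon\in(0,\bar\epsilon]$,*
$$CN^*=(1-\epsilon)kH-\sqrt{\frac{kV}{2\pi}}\,e^{-Q^{-1}(\epsilon)^2/2}+\Big(1-\frac\epsilon2\Big)\frac C{C_1}\max\Big\{\log k,\log\frac1\epsilon\Big\}+O(1).\tag{11}$$

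2. *Let $W$ be equiprobable, and put $k=\log M$. As $M\to\infty$, uniformly over $\epsilon\in(0,\bar\epsilon]$,*
$$CN^*=(1-\epsilon)k+(1-\epsilon)\frac C{C_1}\max\Big\{\log k,\log\frac1\epsilon\Big\}+O(1).\tag{12}$$

3. *Fix $\epsilon\in(0,1)$ and $\vartheta\in(0,1]$. Spread mass $\frac{1-\epsilon}2$ evenly over $\lceil e^k\rceil$ messages and the remaining mass evenly over $\lceil e^{k+k^\vartheta}\rceil$ further messages. As $k\to\infty$,*
$$CN^*=H_\epsilon(\pi)+(1-\epsilon+\vartheta\epsilon)\frac C{C_1}\log k+O(1).\tag{13}$$

*Proof:* See Appendix B. ∎

Part 1 contains (3). Part 2 recovers (1) with a bounded remainder and serves as the benchmark. Part 3 shows that the factor $1-\epsilon$ in front of the logarithm can be raised to any value in $(1-\epsilon,1]$ by a distribution whose self-information is $\Theta(k)$.

### B. Structure of Near-Optimal Codes

The next theorem determines how long the early-stopping branch lasts.

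**Theorem 2.** *Consider a DMC with $C>0$ and $C_1<\infty$.*

*(a) Let $\epsilon\in(0,1-\pi_1]$ and $\mu,\Delta\ge0$. Every code with $P_{\rm e}\le\epsilon$ and $C\,\mathbb E[\tau]\le F(\mu)+\Delta$ satisfies*

$$\mu(\epsilon-P_{\rm e})+\mathbb E\Big[\Big|\tau-\frac{\log(1+G(\mu))}{C_1}\Big|\,1\{\mathcal E\}\Big]\le K\Big(\Delta+\sqrt{1+\epsilon\log(1+G(\mu))}\Big).\tag{14}$$

*(b) Fix $\epsilon\in(0,1)$ and a source as in part 1 of Corollary 1. Every sequence of codes with $P_{\rm e}\le\epsilon$ and $\mathbb E[\tau]\le N^*+o(\log k)$ satisfies $P_{\rm e}\to\epsilon$ and*

$$\mathbb E\Big[\Big|\tau-\frac{\log k}{2C_1}\Big|\;\Big|\;\mathcal E\Big]=o(\log k).\tag{15}$$

*Proof:* See Section VII. ∎

For equiprobable messages and fixed $\epsilon$, the choice $\mu=\log M$ gives $\mathbb E[\tau1\{\mathcal E\}]=O(1+\mathbb E[\tau]-N^*)$. This is a quantitative form of the early-stopping conclusion in [1, Th. 2(a)]. By (15), no such bound holds for a memoryless source with $V>0$.

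### C. Channels with Ties

**Theorem 3.** *Suppose that a DMC with $C>0$ and $C_1<\infty$ is not tie-free. Then there is a sequence of triples $(\pi,\epsilon,\mu)$ with $\epsilon\to\frac12$ and $G(\mu)\to\infty$ along which*

$$CN^*(\pi,\epsilon)\le F(\mu)-\kappa\sqrt{\log(1+G(\mu))}.\tag{16}$$

*Proof:* See Section VIII. ∎

Thus, the order of the remainder in (9) cannot be improved on these channels. Within our channel class, (10) holds for all $\pi$ and $\epsilon$ if and only if the channel is tie-free.

## V. Supporting Results for the Converse

Fix $\pi$, $\epsilon$, and $\mu$, and abbreviate $G=G(\mu)$. Define two confirmation costs and a price for errors by

$$a\triangleq\beta\log(1+\mu),\qquad b\triangleq\beta\log(1+G),\qquad\lambda\triangleq\mu+a-b.\tag{17}$$

Since $G\le\mu$, we have $b\le a$ and $\mu\le\lambda\le2\mu$. Assign to each message a cost $c_m$ and a value $v_m$:

$$c_1\triangleq b,\quad v_1\triangleq\lambda,\qquad c_m\triangleq\min\{\imath(m),\mu\}+a,\quad v_m\triangleq(\mu-\imath(m))^+\quad(m\ge2).\tag{18}$$

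Substitution and the bound $\pi_1\imath(1)\le1$ give

$$\lambda-c_m=v_m-b\quad(m\in[M]),\qquad 0\le F(\mu)-\big(\mathbb E[c_W]-\lambda\epsilon\big)\le1.\tag{19}$$

The task is therefore to compare $C\,\mathbb E[\tau]+\lambda P_{\rm e}$ with $\mathbb E[c_W]$.

Fix a code. Write $x_t(m)=\mathsf f_t(U,m,Y^{t-1})$. For a message $m$ and a probability vector $q$ on $[M]$, define the likelihoods

$$\ell_m(t)\triangleq\prod_{s\le t}P_{x_s(m)}(Y_s),\qquad\ell_q(t)\triangleq\sum_mq_m\ell_m(t),\qquad\ell_*(t)\triangleq\prod_{s\le t}P_Y^*(Y_s).$$

Let $\mathbb P_q$ be the law of the code when $W\sim q$, and let $\mathbb P_m$ be its law given $W=m$. Under $\mathbb P_q$, the conditional law of $Y_t$ given $\mathcal F_{t-1}$ is some $P_{q,t}\in\mathcal P$, and $\ell_q(t)=\ell_q(t-1)P_{q,t}(Y_t)$. Since $\tau$ is almost surely finite under every message,

$$\mathbb E_q\Big[\frac{\ell_{q'}(\tau)}{\ell_q(\tau)}1\{\mathcal D\}\Big]=\mathbb P_{q'}[\mathcal D],\qquad\mathcal D\in\mathcal F_\tau.\tag{20}$$

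### A. A Maximal Inequality

The maximum of two martingales can have mean of order $\sqrt t$. The following lemma uses the standard exponential-weights potential to give a condition under which the mean stays bounded.

**Lemma 1.** *Let $Z^1,\dots,Z^r$ be adapted processes that start at zero. Suppose that their increments satisfy $|z^i_t|\le L/2$, that their drifts satisfy $d_t^i\le0$, and that*

$$\mathbb E\big[(z_t^i-z_t^j)^2\mid\mathcal F_{t-1}\big]\le L\big(|d_t^i|+|d_t^j|\big),\qquad i\ne j.\tag{21}$$

*Then $\mathbb E[\max_iZ^i_\tau]\le L\log r$ for every integrable stopping time $\tau$.*

*Proof:* Let $J_t=L\log\sum_i\exp\{Z_t^i/L\}$. Let $p$ be the probability vector proportional to $(\exp\{Z_{t-1}^i/L\})_i$, and put $\bar z=\sum_ip_iz_t^i$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$J_t-J_{t-1}=\bar z+L\log\sum_ip_ie^{(z_t^i-\bar z)/L}\le\bar z+\frac1L\sum_{i<j}p_ip_j(z_t^i-z_t^j)^2.$$

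By (21), the drift of $J$ is at most $-\sum_ip_i|d_t^i|+\sum_ip_i(1-p_i)|d_t^i|\le0$. The increments of $J$ are bounded, so optional stopping gives $\mathbb E[\max_iZ_\tau^i]\le\mathbb E[J_\tau]\le L\log r$. ∎

### B. Communication and the Two Confirmations

Choose a channel constant $\mu_0\ge3$ such that $\log(1+\mu)\le\frac{C\mu}{16B}$ for all $\mu\ge\mu_0$. For the rest of this section, assume that $\mu\ge\mu_0$. Define the heavy messages, the light messages, and a time threshold by

$$\mathcal H\triangleq\{1\}\cup\{m:\imath(m)\le\mu/2\},\qquad\mathcal L\triangleq[M]\setminus\mathcal H,\qquad t_0\triangleq\Big\lfloor\frac{\mu}{4B}\Big\rfloor.$$

By (4), the posterior of $m$ at time $t$ is at most $\pi_me^{Bt}$. Hence,

$$\mathbb P[W=m\mid\mathcal F_t]\le e^{-\mu/4}<\tfrac12,\qquad m\in\mathcal L,\ t\le t_0.\tag{22}$$

We first measure progress toward delivering a message $m\ge2$. Its comparison set is $\mathcal K_m=\mathcal H$ if $m$ is heavy and $\mathcal K_m=[M]$ if $m$ is light. Let $q=\pi(\cdot\mid\mathcal K_m)$, and define

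$$T_m(t)\triangleq\log\frac{\pi_m\ell_m(t)}{\sum_{m'\in\mathcal K_m\setminus\{m\}}\pi_{m'}\ell_{m'}(t)},\qquad\sigma\triangleq\inf\{t\ge0:T_m(t)\ge0\}.\tag{23}$$

Since $1\in\mathcal K_m$, we have $T_m(0)\le0$. Thus, $0\le T_m(\sigma)\le B$ when $\sigma$ is finite. If $m$ is light, then $\sigma>t_0$ by (22).

Let $h(P)\triangleq-\log\sum_y\sqrt{P(y)P_Y^*(y)}$ be the Bhattacharyya distance to $P_Y^*$. It lies in $[0,B/2]$ on $\mathcal P$. Set

$$\Phi_t\triangleq\log\frac{\ell_m(t\wedge\sigma)}{\ell_*(t\wedge\sigma)}-2\sum_{s\le t\wedge\sigma}h(P_{q,s})+\beta\big(T_m(t)-T_m(t\wedge\sigma)\big)-Ct.\tag{24}$$

We always evaluate $\Phi$ at the transmitted message $m=W$.

**Lemma 2.** *There is a random variable $\zeta\ge0$ with $\mathbb E[\zeta]\le K$ such that, on $\{W\ge2\}$ and for all $t$,*

$$\Phi_t+Ct\ge\imath(W)+g(T_W(t))-\zeta.\tag{25}$$

*Proof:* For each comparison set $\mathcal K$, with $q=\pi(\cdot\mid\mathcal K)$, let

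$$\xi_{\mathcal K}=\sup_{t\ge0}\Big\{\log\frac{\ell_*(t)}{\ell_q(t)}+2\sum_{s\le t}h(P_{q,s})\Big\}\ge0.$$

The exponential of half the expression in braces is a mean-one martingale under $\mathbb P_q$. Ville's inequality gives $\mathbb E_q[\xi_{\mathcal K}]\le2$, so $\mathbb E[\xi_{\mathcal K}1\{W\in\mathcal K\}]\le2$.

Fix $W=m\ge2$, and let $r(t)=q_m\ell_m(t)/\ell_q(t)$, whose log-odds are $T_m(t)$. Then

$$\Phi_t+Ct\ge\log\frac1{q_m}-\xi_{\mathcal K_m}+\log r(t\wedge\sigma)+\beta\big(T_m(t)-T_m(t\wedge\sigma)\big).$$

For $t<\sigma$, the last two terms sum to at least $T_m(t)-\log2$. For $t\ge\sigma$, they sum to at least $\beta T_m(t)-\log2-B$. Thus, (25) holds with

$$\zeta=\Big(\xi_{\mathcal K_W}+\log\frac1{\pi(\mathcal K_W)}+\log2+B\Big)1\{W\ge2\}.$$

The second term contributes at most $\pi(\mathcal H)\log\frac1{\pi(\mathcal H)}\le1$ to the mean. ∎

We next measure the evidence that no valuable message is being sent. The decoder forfeits nothing on the one message it declares, so we use two disjoint groups of messages, at least one of which excludes $\widehat W$.

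The sequence $\pi_mv_m$ is non-increasing, and its terms with $m\ge2$ sum to $G$. Its even-indexed terms therefore sum to at least $G/2$, and so do its odd-indexed terms. Normalize these two subsequences to obtain probability vectors $q^{\rm ev}$ and $q^{\rm od}$. If $G=0$, take both vectors equal to $\pi$. In either case,

$$Gq_m^{\rm ev}\le2\pi_mv_m1\{m\text{ even}\},\qquad Gq_m^{\rm od}\le2\pi_mv_m1\{m\text{ odd}\}.\tag{26}$$

For $j\in\{{\rm ev},{\rm od}\}$, let $R_t^j\triangleq\log\big(\ell_\pi(t)/\ell_{q^j}(t)\big)$. Under $\mathbb P_m$, with $x=x_t(m)$, the drift of $R^j$ is

$$D(P_x\|P_{q^j,t})-D(P_x\|P_{\pi,t})\le C_1-D(P_x\|P_{\pi,t}).\tag{27}$$

Fix $\delta\in(0,\frac12]$ and $\theta\in\{1-\delta,1\}$, and put

$$\Psi_t^{\rm ev}\triangleq\beta R^{\rm ev}_{t\wedge t_0}-Ct,\qquad\Psi_t^{\rm od}\triangleq\theta\beta R^{\rm od}_{t\wedge t_0}-Ct.$$

We credit each transmission with the largest of the applicable measures of progress:

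$$\Gamma\triangleq C\tau+\begin{cases}\max\{-\delta C\tau,\ \Psi_\tau^{\rm ev},\ \Psi_\tau^{\rm od}\},&W=1,\\ \max\{-\delta C\tau,\ \Phi_\tau\},&W\in\mathcal H\setminus\{1\},\\ \max\{-\delta C\tau,\ \Phi_\tau,\ \Psi_\tau^{\rm ev},\ \Psi_\tau^{\rm od}\},&W\in\mathcal L.\end{cases}\tag{28}$$

In all cases, $\Gamma\ge(1-\delta)C\tau\ge C\tau/2$.

**Lemma 3.** *If $\theta=1-\delta$, or if $\theta=1$ and the channel is tie-free, then*

$$\mathbb E[\Gamma]\le C\,\mathbb E[\tau]+K/\delta.\tag{29}$$

*Proof:* We apply Lemma 1 under each $\mathbb P_m$ with $L=K/\delta$. All increments are bounded by a channel constant. Write $x=x_t(m)$.

For $t\le\sigma$, the drift of $\Phi$ is $D(P_x\|P_Y^*)-2h(P_{q,t})-C\le0$. For $t>\sigma$, it is at most $\beta C_1-C=0$. The other drifts are non-positive by (27).

Condition (21) holds for any pair in which one drift is at most $-\delta C$. This covers every pair containing $-\delta Ct$, every pair containing a process $\Psi^j$ when $t>t_0$, and every pair containing $\Psi^{\rm od}$ when $\theta=1-\delta$. Two cases remain, both with $t\le t_0$.

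*The pair $(\Phi,\Psi^j)$, where $\Psi_t^j=\beta R_t^j-Ct$.* Here $m$ is light, so $q=\pi$ and $t\le\sigma$. With $P=P_{\pi,t}$, the absolute drifts sum to at least

$$\big[C-D(P_x\|P_Y^*)\big]+2h(P)+\beta D(P_x\|P).$$

The three terms are non-negative and continuous in $P\in\mathcal P$. If the last two vanish, then $P_x=P=P_Y^*$, and the first equals $C>0$. By compactness, the sum is at least $\kappa$, which gives (21).

*The pair $(\Psi^{\rm ev},\Psi^{\rm od})$ with $\theta=1$.* Write $P_{q^j,t}$ as a mixture of the distributions $P_{x'}$. Let $u_j$ be the total weight of the inputs with $D(P_x\|P_{x'})<C_1$. By convexity and (27), the absolute drift of $\Psi^j$ is at least $\kappa u_j$. Since the channel is tie-free, all other inputs have the same output distribution. Hence,

$$|P_{q^{\rm ev},t}(y)-P_{q^{\rm od},t}(y)|\le u_{\rm ev}+u_{\rm od}\quad\text{for all }y.$$

The transition probabilities are bounded away from zero, so the two increments differ by at most $K(u_{\rm ev}+u_{\rm od})$. This gives (21). ∎

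### C. Evidence at the Decoding Time

Define three disjoint events:

$$\begin{aligned}\mathcal S&\triangleq\{\widehat W=W\ge2\}\cap\{W\in\mathcal H\text{ or }\tau>t_0\},\\ \mathcal B&\triangleq\mathcal E\cap\{W\in\mathcal H\text{ or }\tau>t_0\},\\ \mathcal A&\triangleq\{\tau\le t_0\}\cap\big(\{\widehat W=W=1\}\cup(\mathcal E\cap\{W\in\mathcal L\})\big).\end{aligned}$$

They represent deliveries, expensive errors, and early stops, respectively. Note that $\mathcal E\subseteq\mathcal A\cup\mathcal B$. Heavy messages have $v_m\ge\mu/2$, and $\tau>t_0$ implies $\tau\ge\frac\mu{4B}$. Therefore,

$$\frac{C\tau}2+v_W\ge\frac{C\mu}{8B}\ge2b\quad\text{on }\mathcal B.\tag{30}$$

We measure the loss due to errors by

$$\Lambda\triangleq\mathbb E\Big[v_W1\{\mathcal E\}+\frac{C\tau}2\,1\{\mathcal B\}\Big].$$

Finally, let $R=R_\tau^{\rm ev}$ if $\widehat W$ is odd, and let $R=R_\tau^{\rm od}$ if $\widehat W$ is even. The next lemma shows that a code with small $\Lambda$ nearly completes both confirmations.

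**Lemma 4.** *We have*

$$\mathbb E\big[(\log(1+\mu)-T_W(\tau))^+1\{\mathcal S\}\big]\le\log(1+K\Lambda),\tag{31}$$

$$\mathbb E\big[(\log(1+G)-R)^+\big]\le\log(4+2\Lambda).\tag{32}$$

*If $\pi_2\le(1+\mu)^{-3B/C_1}$, then also*

$$\mathbb E\big[(\log(1+G)-R_\tau^{\rm ev})^+1\{\tau\le2b/C\}\big]\le\log(4+2\Lambda).\tag{33}$$

*Proof:* For any random variable $Z$ and event $\mathcal D$, Jensen's inequality gives $\mathbb E[Z^+1\{\mathcal D\}]\le\log(1+\mathbb E[e^Z1\{\mathcal D\}])$. It therefore suffices to bound three exponential moments.

For $m\ge2$, let $\mathcal D_m=\{\widehat W=m\}$ if $m$ is heavy, and let $\mathcal D_m=\{\widehat W=m,\tau>t_0\}$ if $m$ is light. By (20) and (30),

$$\mathbb E\big[e^{-T_W(\tau)}1\{\mathcal S\}\big]=\sum_{m\ge2}\mathbb P\big[\mathcal D_m,\ W\in\mathcal K_m\setminus\{m\}\big]\le\mathbb P[\mathcal B]\le\frac{8B\Lambda}{C\mu}.$$

This proves (31).

Next, (20) gives $\mathbb E[e^{-R}]=\mathbb P_{q^{\rm ev}}[\widehat W\text{ odd}]+\mathbb P_{q^{\rm od}}[\widehat W\text{ even}]$. By (26), $(1+G)\mathbb E[e^{-R}]\le2+2\Lambda$, which proves (32).

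For (33), put $t_1=2b/C$. Equations (20) and (26) give

$$(1+G)\,\mathbb E\big[e^{-R_\tau^{\rm ev}}1\{\tau\le t_1\}\big]\le1+2\Lambda+2\mu\,\mathbb P[\widehat W=W\ge2,\ \tau\le t_1].$$

The last probability is at most $\pi_2e^{Bt_1}\le\pi_2(1+\mu)^{2B/C_1}\le(1+\mu)^{-1}$. The right-hand side is thus at most $3+2\Lambda$. ∎

## VI. Proof of Theorem 1

We prove the converse. If $\mu<\mu_0$, then $F(\mu)\le2\mu_0$, and the claims are trivial. Let $\mu\ge\mu_0$, fix a code with $P_{\rm e}\le\epsilon$, and take $(\delta,\theta)$ as in Lemma 3. Put

$$\Xi\triangleq\Gamma+\lambda1\{\mathcal E\}-c_W.$$

Lemma 3, (19), and $\lambda\ge\mu$ give

$$\mathbb E[\Xi]\le C\,\mathbb E[\tau]-F(\mu)-\mu(\epsilon-P_{\rm e})+K/\delta.\tag{34}$$

We bound $\Xi$ from below on five events that partition the sample space.

1. On $\mathcal S$, we have $c_W\le\imath(W)+g(\log(1+\mu))$. Lemma 2 gives $\Xi\ge-\zeta-(\log(1+\mu)-T_W(\tau))^+$.
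2. On $\{\widehat W=W\in\mathcal L,\ \tau\le t_0\}$, we have $\Xi\ge-2\mu$. By (22), this event has probability at most $e^{-\mu/4}$.
3. On $\{\widehat W=W=1,\ \tau>t_0\}$, we have $\Xi\ge C\tau/2-b\ge0$.
4. On $\mathcal B$, equations (19) and (30) give $\Xi=\Gamma+v_W-b\ge\frac12(C\tau/2+v_W)$.
5. On $\mathcal A$, equation (19) gives $\Xi=\Gamma-b+v_W1\{\mathcal E\}$.

Adding these contributions and using (31), we obtain

$$\mathbb E[\Xi]\ge\frac\Lambda2-\log(1+K\Lambda)-K+\mathbb E\big[((1-\delta)C\tau-b)^+1\{\mathcal A\}\big]-\mathbb E\big[(b-\Gamma)^+1\{\mathcal A\}\big].\tag{35}$$

On $\mathcal A$, we have $\Gamma\ge\beta R$ when $\widehat W$ is odd and $\Gamma\ge\theta\beta R$ when $\widehat W$ is even. An even decision on $\mathcal A$ is always an error. Hence, (32) gives

$$\mathbb E\big[(b-\Gamma)^+1\{\mathcal A\}\big]\le(1-\theta)b\epsilon+\log(4+2\Lambda).\tag{36}$$

The two logarithms in (35) and (36) sum to at most $\Lambda/4+K$. Combining (34)–(36) therefore yields

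$$\frac\Lambda4+\mu(\epsilon-P_{\rm e})+\mathbb E\big[((1-\delta)C\tau-b)^+1\{\mathcal A\}\big]\le C\,\mathbb E[\tau]-F(\mu)+\frac K\delta+(1-\theta)b\epsilon.\tag{37}$$

The left-hand side is non-negative. For a general channel, the choice

$$\delta=\tfrac12\big(1+\epsilon\log(1+G)\big)^{-1/2},\qquad\theta=1-\delta\tag{38}$$

proves (9). For a tie-free channel, the choice $\delta=\frac12$, $\theta=1$ gives $C\,\mathbb E[\tau]\ge F(\mu)-K$.

Finally, suppose that $\pi_2\le(1+\mu)^{-3B/C_1}$, and take $\delta=\theta=\frac12$. On $\mathcal A$, we have $\Gamma\ge\beta R_\tau^{\rm ev}$, and $\Gamma\ge b$ whenever $\tau>2b/C$. By (33), the bound (36) then holds without its first term. The same steps give $C\,\mathbb E[\tau]\ge F(\mu)-K$. ∎

## VII. Proof of Theorem 2

We begin with part (a). Let $\Omega=\Delta+\sqrt{1+\epsilon\log(1+G)}$. If $\mu<\mu_0$, then $C\,\mathbb E[\tau]\le2\mu_0+\Delta$, and (14) follows. Otherwise, use the parameters in (38). Then $1/\delta$, $\delta b\epsilon$, and each of the three terms on the left of (37) are at most $K\Omega$. It remains to bound $\mathbb E[|C\tau-b|1\{\mathcal E\}]$.

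On $\mathcal B$, equation (30) gives $|C\tau-b|\le3(C\tau/2+v_W)$. This event contributes at most $3\Lambda$.

On $\mathcal A\cap\mathcal E$, which has probability at most $\epsilon$, we use

$$\begin{aligned}(C\tau-b)^+&\le2((1-\delta)C\tau-b)^++2\delta b,\\ (b-C\tau)^+&\le\delta b+(b-\beta R)^++((1-\delta)\beta R-C\tau)^+.\end{aligned}$$

By (37) and (32), every term except the last contributes at most $K\Omega$. For the last term, apply Lemma 1 under each $\mathbb P_m$ to the zero process and the two processes $(1-\delta)\beta R_t^j-Ct$. The latter have drift at most $-\delta C$ by (27), so the last term has mean at most $K/\delta$. Since $b/C=\log(1+G)/C_1$, this proves (14).

For part (b), take $\mu=\eta+1/\epsilon$. Appendix B shows that, for fixed $\epsilon$,

$$\mu=\Theta(k),\qquad F(\mu)=CN^*+O(1),\qquad\log(1+G(\mu))=\tfrac12\log k+O(1).$$

Part (a) thus applies with $\Delta=o(\log k)$. The first term in (14) gives $P_{\rm e}\to\epsilon$, and dividing the second by $P_{\rm e}$ gives (15). ∎

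## VIII. Proof of Theorem 3

With only two likely messages, the decoder may stop as soon as either one is ruled out. A tie lets it collect evidence against both at the full rate $C_1$, with different fluctuations.

Choose inputs $x_0,x_1,x_2$ with $P_{x_1}\ne P_{x_2}$ and $D(P_{x_0}\|P_{x_j})=C_1$ for $j=1,2$. For large $\gamma$, put

$$\mu=e^\gamma,\qquad\epsilon=\tfrac12+e^{-\gamma},\qquad\pi_1=\pi_2=\tfrac14,$$

and spread the remaining mass evenly over $\lceil e^\mu\rceil$ messages. Then $G(\mu)=(\mu-\log4)/4$ and $F(\mu)\ge\beta\gamma-K$. It suffices to construct a code with $P_{\rm e}\le\epsilon$ and $C_1\mathbb E[\tau]\le\gamma+K-\kappa\sqrt\gamma$.

In the first phase, message $j\in\{1,2\}$ repeats $x_j$, and all other messages repeat $x_0$. Let

$$S_t^j=\sum_{s\le t}\log\frac{P_{x_0}(Y_s)}{P_{x_j}(Y_s)},\qquad\nu'=\inf\{t:\min_jS_t^j\le-\log4\},\qquad\nu=\nu'\wedge\inf\{t:\max_jS_t^j\ge\gamma\}.$$

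If $S_\nu^j\ge\gamma$ for some $j$, the decoder takes the smallest such $j$ and outputs $3-j$. Call the complementary event $\mathcal R$. On $\mathcal R$, the terminals run the code of Lemma 5 in Appendix A with two equiprobable messages and both thresholds equal to $\gamma$. Messages $m\ge3$ act as message 1. This second phase has mean length at most $\gamma/C_1+K$ under every message.

Suppose that $W=j\in\{1,2\}$. Each phase errs with probability at most $e^{-\gamma}$, by Ville's inequality and (39), respectively. Hence, $P_{\rm e}\le\epsilon$. The walk $S^j$ has negative drift, so $\mathbb E_j[\nu]\le K$ and $C_1\mathbb E_j[\tau]\le\gamma+K$.

Now condition on $W\ge3$. Both walks have drift $C_1$. Ville's inequality gives $\mathbb P[\nu'<\infty]\le\frac12$, and Hoeffding's inequality gives

$$\mathbb E[\nu1\{\mathcal R\}]\le\sum_{t\ge1}t\sum_j\mathbb P[S_t^j\le0]\le K.$$

Put $D_t=S_t^1-S_t^2$. By Wald's identity,

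$$C_1\mathbb E[\nu]=\mathbb E\big[\max_jS_\nu^j\big]-\tfrac12\mathbb E|D_\nu|\le(\gamma+B)\mathbb P[\mathcal R^{\rm c}]+B\,\mathbb E[\nu1\{\mathcal R\}]-\tfrac12\mathbb E|D_\nu|.$$

Adding the second phase gives $C_1\mathbb E[\tau]\le\gamma+K-\frac12\mathbb E|D_\nu|$.

The walk $D$ has mean zero, and its variance is positive because $P_{x_1}\ne P_{x_2}$. Let $n=\lfloor\gamma/B\rfloor$. By the central limit theorem, $\mathbb P[|D_n|\ge\kappa\sqrt\gamma]\ge\frac34$ for large $\gamma$. Moreover, $|D|$ is a submartingale, and $\nu\ge n$ on $\{\nu'=\infty\}$. Therefore,

$$\mathbb E|D_\nu|\ge\mathbb E|D_{\nu\wedge n}|\ge\mathbb E\big[|D_n|1\{\nu'=\infty\}\big]\ge\frac\kappa4\sqrt\gamma.$$

Averaging over $W$ completes the proof. ∎

## IX. Conclusion

For DMCs with $C>0$ and $C_1<\infty$, the logarithmic penalty in (1) is one of two confirmation costs. The second is the cost of confirming an early stop, and it depends on how widely the self-information of the message is spread. It contributes only $O(1)$ for equiprobable messages. For a finite-alphabet memoryless source with positive varentropy and fixed $\epsilon$, it adds $\frac{\epsilon\log k}{2C_1}$ channel uses, which settles the logarithmic term in (2). The corresponding term for lossy reproduction, and for codes restricted to stop feedback, is not determined here.

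## Appendix A: Proof of the Achievability Bound in Theorem 1

We first construct a code with a separate threshold for each message.

**Lemma 5.** *Let $q$ be a positive probability vector on a finite set of at least two messages, and let $\gamma_m\ge0$. There are a VLF code and numbers $k_m\ge0$ with $\sum_mq_mk_m\le K$ such that, for every $m$ and every $\mathcal F_\tau$-measurable $f\ge0$,*

$$\mathbb E_q\big[f\,1\{\widehat W=m\ne W\}\big]\le e^{-\gamma_m}\,\mathbb E_q\big[f\,1\{\widehat W=m=W\}\big],\tag{39}$$

$$C\,\mathbb E_m[\tau]\le\mathbb E_m\Big[\min\Big\{B\tau,\ \log\frac1{q_m}+\beta\gamma_m\Big\}\Big]+k_m.\tag{40}$$

*Proof:* In this proof, $T_m(t)$ denotes the posterior log-odds of $m$ under the prior $q$. Call $m$ the *leader* if $T_m(t)>0$; there is at most one leader. Choose inputs $x_{\rm A},x_{\rm R}$ with $D(P_{x_{\rm A}}\|P_{x_{\rm R}})=C_1$.

If there is a leader, assign it the next input $x_{\rm A}$, and assign $x_{\rm R}$ to all other messages. Otherwise, assign the messages fresh independent inputs drawn from $P_X^*$ using the common randomness. Stop at the first $t\ge0$ at which $T_m(t)>\gamma_m$ for some $m$, and output that $m$. This stopping rule gives (39).

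To prove (40), let the encoder run forever, condition on $W=m$, and use the filtration generated by the past assignments and outputs. The increments of $T_m$ are bounded by $B$. Its drift falls into three cases.

- If $m$ leads, the drift is $C_1$.
- If no message leads, the drift is $\mathbb E[D(P_X\|P')]$. Here $X\sim P_X^*$, and $P'$ is the posterior mixture of the output distributions assigned to the other messages. Since $P'$ is independent of $X$ and has mean $P_Y^*$, convexity shows that the drift is at least $C$.
- If another message leads, the drift is $D(P_{x_{\rm R}}\|uP_{x_{\rm A}}+(1-u)P_{x_{\rm R}})$ for some $u\ge\frac12$. This is at least $\kappa$ by Pinsker's inequality.

The drift is thus bounded below by a positive channel constant, so $\mathbb E_m[\tau]<\infty$. The Azuma–Hoeffding inequality, applied from the first visit, also shows that $T_m$ visits any interval of length one at most $K$ times in expectation.

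Call a time $t$ *exceptional* if $|T_m(t)|\le B$ or another message leads. Let $n_m$ be the expected number of exceptional times. Times of the first kind contribute at most $K$ to $n_m$. For the second kind, Bayes' rule gives

$$\sum_{t\ge0}\mathbb P_q[\text{a message other than }W\text{ leads at }t]=\mathbb E_q\Big[\sum_{t\ge0}e^{-T_W(t)}1\{T_W(t)>0\}\Big]\le K\sum_{j\ge0}e^{-j}.$$

Hence, $\sum_mq_mn_m\le K$.

The drift of $g(T_m)$ is at least $C$ from a non-exceptional time and at least $-B$ from an exceptional time. Optional stopping gives

$$C\,\mathbb E_m[\tau]\le\mathbb E_m\big[g(T_m(\tau))-g(T_m(0))\big]+(C+B)n_m.$$

The difference in brackets is at most $B\tau$. If $\tau\ge1$, then $T_m(\tau)\le\gamma_m+B$. Since $-g(T_m(0))\le\log\frac1{q_m}$, the difference is also at most $\log\frac1{q_m}+\beta\gamma_m+B$. Thus, (40) holds with $k_m=B+(C+B)n_m$. ∎

We next show that, for every $\mu\ge0$ and with the notation of (17)–(19), some code satisfies

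$$C\,\mathbb E[\tau]+\lambda P_{\rm e}\le\mathbb E[c_W]+K.\tag{41}$$

Let $\mathcal M=\{m\ge2:\imath(m)\le\mu\}$. Every $m\ge2$ outside $\mathcal M$ has $c_m=\lambda+b$. If $\mathcal M$ is empty, guessing message 1 at time zero gives (41).

Otherwise, let $W'=W$ if $W\in\mathcal M$, and let $W'=1$ if not. Denote the law of $W'$ by $\pi'$. Send $W'$ using Lemma 5 with

$$q_m=\frac{\pi_m}2\Big(1+\frac{v_m}{1+G}\Big),\quad\gamma_m=\log(1+\mu)\quad(m\in\mathcal M),\qquad q_1=1-\sum_{m\in\mathcal M}q_m,\quad\gamma_1=\log(1+G).$$

Then $\pi'\le2q$, and $\pi_mv_m\le2(1+G)q_m$ for $m\in\mathcal M$.

Define $\mathcal E_1=\{\widehat W=1\ne W'\}$ and $\mathcal E_2=\{\widehat W\notin\{1,W'\}\}$. In the minimum in (40), use the first entry on $\mathcal E_1$ and the second entry elsewhere. Together with (19), this gives the pointwise bound

$$\min\Big\{B\tau,\log\frac1{q_{W'}}+\beta\gamma_{W'}\Big\}+\lambda1\{\mathcal E\}\le c_W+\log2+1\{W'=1\}\log\frac1{\pi_1'}+(B\tau+v_W)1\{\mathcal E_1\}+\lambda1\{\mathcal E_2\}.$$

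The third term on the right has mean at most one. By (39) and (40), the remaining terms satisfy

$$\lambda\,\mathbb P[\mathcal E_2]\le\frac{2\lambda}{1+\mu}\le4,\qquad\mathbb E[v_W1\{\mathcal E_1\}]\le2(1+G)\,\mathbb P_q[\mathcal E_1]\le2,$$

$$\mathbb E[\tau1\{\mathcal E_1\}]\le2e^{-\gamma_1}q_1\mathbb E_1[\tau]\le\frac{2e^{-\gamma_1}}C\Big(q_1\log\frac1{q_1}+\gamma_1+K\Big)\le K.$$

Averaging (40) over $\pi'\le2q$ now proves (41).

Finally, $N^*(\pi,\cdot)$ is non-increasing. It is finite on $(0,1]$ by Lemma 5, and it is convex because codes can be mixed using common randomness. Hence, $CN^*(\pi,\cdot)$ has a supporting line at $\epsilon$ with some slope $-\lambda\le0$. The map $\mu\mapsto\mu+a-b$ is continuous, vanishes at zero, and is unbounded, so this $\lambda$ arises from some $\mu\ge0$. For the code in (41),

$$CN^*(\pi,\epsilon)\le C\,\mathbb E[\tau]+\lambda(P_{\rm e}-\epsilon)\le\mathbb E[c_W]-\lambda\epsilon+K\le F(\mu)+K.$$

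This proves (8). ∎

## Appendix B: Proof of Corollary 1

Let $s$ be the standard deviation of $\imath(W)$, let $\eta$ be as defined after (5), and put $A_k=\max\{\log k,\log\frac1\epsilon\}$. In each of the three parts, there is a constant $A$ such that, for large $k$,

$$k/A\le\imath(m)\le Ak\quad\text{for all }m,\qquad1+G(\eta)\ge(1+s)/A.\tag{42}$$

The first property is immediate and implies $\pi_1\le e^{-k/A}$. We check the second in each part.

- In part 1, $s=\sqrt{kV}$. By the central limit theorem, there is a $c>0$ such that, for large $k$, $\imath(W)$ lies in any given interval of length $cs$ with probability at most $(1-\bar\epsilon)/3$. Since $\mathbb P[\imath(W)\le\eta]\ge1-\bar\epsilon$ and $\pi_1\to0$, we obtain $G(\eta)\ge cs(1-\bar\epsilon)/3$.
- In part 2, $s=0$.
- In part 3, $\eta$ is the larger of the two values of $\imath$, and both $s$ and $G(\eta)$ are $\Theta(k^\vartheta)$. Here we take $\bar\epsilon=\epsilon$.

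We show that (42) implies

$$CN^*=H_\epsilon(\pi)+\beta\big[(1-\epsilon)A_k+\epsilon\log(1+s)\big]+O(1),\tag{43}$$

where the remainder depends only on the channel, $A$, and $\bar\epsilon$. Write $\psi(\mu)$ for the function maximized in (5). Its right derivative is $\mathbb P[\imath(W)>\mu]-\epsilon$.

*Upper bound.* Let $\mu'=\min\{Ak,\ \mathbb E[\imath(W)]+s\sqrt{2/\epsilon}\}$. Chebyshev's inequality gives $\mathbb P[\imath(W)>\mu']\le\epsilon/2$. Also, $G(\mu')\le s(1+\sqrt{2/\epsilon})$. For any $\mu\ge0$, put $u=\frac\epsilon2(\mu-\mu')^+$. Then

$$\psi(\mu)\le H_\epsilon(\pi)-u,\qquad1+\mu\le\Big(1+\mu'+\frac2\epsilon\Big)(1+u),\qquad1+G(\mu)\le\Big(1+G(\mu')+\frac2\epsilon\Big)(1+u).$$

Replacing $\pi_1$ by zero in (7) can only increase $F$, and $\beta\log(1+u)\le u$. Hence,

$$F(\mu)\le H_\epsilon(\pi)+\beta(1-\epsilon)\log\Big(1+\mu'+\frac2\epsilon\Big)+\beta\epsilon\log\Big(1+G(\mu')+\frac2\epsilon\Big).$$

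Since $\epsilon\log\frac1\epsilon\le1$, equation (8) gives the upper bound in (43).

*Lower bound.* Take $\mu=\eta+1/\epsilon$. Then

$$\psi(\mu)\ge H_\epsilon(\pi)-1,\qquad\log(1+\mu)=A_k+O(1),\qquad G(\mu)\ge G(\eta)+\frac{1-\bar\epsilon-\pi_1}\epsilon.$$

In particular, $(1+\mu)/(1+G(\mu))=O(k)$, so the terms of (7) containing $\pi_1$ contribute $O(1)$. By (42), $F(\mu)$ is at least the right-hand side of (43).

The remainder in Theorem 1 is bounded for this $\mu$. If $\epsilon\ge1/k$, then $\mu=O(k)$, and $\pi_2\le e^{-k/A}\le(1+\mu)^{-3B/C_1}$ for large $k$. If $\epsilon<1/k$, then $\mu=O(1/\epsilon)$, and $\epsilon\log(1+G(\mu))=O(1)$. This proves (43) and shows that $F(\mu)=CN^*+O(1)$. For fixed $\epsilon$, the inequality $\eta\le\mu'$ and (42) also give $1+G(\mu)=\Theta(1+s)$, as used in Section VII.

Parts 2 and 3 follow directly from (43). For part 1, the bound $\epsilon(A_k-\log k)\le1$ shows that the bracket in (43) equals $(1-\frac\epsilon2)A_k+O(1)$. It remains to evaluate $H_\epsilon(\pi)$, which is done in [10] for fixed $\epsilon$.

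For uniformity in $\epsilon$, we use the mean central limit theorem [15]. It states that if $\Sigma$ is a sum of i.i.d. variables with variance $V>0$ and third absolute central moment $\rho_3$, and $Z$ is Gaussian with the same mean and variance as $\Sigma$, then $|\mathbb E f(\Sigma)-\mathbb E f(Z)|\le\rho_3/V$ for every 1-Lipschitz $f$. Apply this with $\Sigma=\imath(W)$ and $f=\min\{\cdot,\mu\}$. Allowing negative $\mu$ does not change (5), so

$$H_\epsilon(\pi)=\sup_{\mu\in\mathbb R}\big\{\mathbb E[\min\{Z,\mu\}]-\epsilon\mu\big\}+O(1)=(1-\epsilon)kH-\sqrt{\frac{kV}{2\pi}}\,e^{-Q^{-1}(\epsilon)^2/2}+O(1)$$

uniformly in $\epsilon$. This proves (11). ∎
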